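\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem*{remark*}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SPAN}{\textsf{SPAN}}

\title{Batch Size, Rank and Power Iterations Multiply:\\ The Cost of a Low-Rank Approximate Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximate Newton method \SPAN{} builds a low-rank model of a finite-sum Hessian. Its cost, in single-sample Hessian-vector products, is a batch size times a rank times a number of power iterations. We show that in high dimension these three factors must multiply. Let the Hessian be an average of $N$ matrices of order $d$ with spectra in $[\mu,K]$, and let it have at most $m$ eigenvalues above $\tau\ge2\mu$. Put $\kappa=K/\tau$ and $b=\min\{N,\kappa\}$, and suppose that $\kappa$ and $d/(b(m+\log b))$ exceed a sufficiently large constant. Then every randomized adaptive algorithm needs $\Omega(mb\log(d/(mb)))$ products to output a matrix within $O(\tau)$ of the Hessian, or a preconditioner with condition number $O(\tau/\mu)$. If also $d\ge(mb)^2$, the approximation computed by \SPAN{} has optimal cost for $N\le\kappa$. For larger $N$ in the same range, with $m$, $K$ and $\tau$ known, we determine both complexities up to a factor $\log\log d$. They are $m\kappa\log d$ for preconditioning and $m\kappa\log d+m\min\{N,\kappa^2\}$ for approximation. The bounds concern forming the matrix, not minimizing the objective.
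\end{abstract}

\section{Introduction}
Approximate Newton methods minimize a finite sum $F(x)=\frac1N\sum_{i=1}^Nf_i(x)$ over $\R^d$ by steps of the form
\begin{equation}
x_{t+1}=x_t-\eta_t\hat H^{-1}\nabla F(x_t).
\end{equation}
Here $\hat H$ is a cheap substitute for the Hessian $H=\frac1N\sum_iH_i$, where $H_i=\nabla^2f_i(x_t)$. If only $m$ eigenvalues of $H$ are large, $\hat H$ can be a low-rank matrix plus a multiple of the identity. The rate of convergence then depends on the rest of the spectrum.

The method \SPAN{} of Huang et al.~\cite{span} builds such a matrix from products $H_iv$ alone. It draws a batch $B$, applies the batch Hessian $H_B$ to $l\ge m+4$ Gaussian vectors $2q+1$ times, and projects $H_B$ onto the resulting subspace. With $q$ of order $\log d$, this gives $\|\hat H-H_B\|\le3\sigma_{m+1}(H_B)$ with probability at least $1-6e^{m-l}$ \cite[Lemma 4.1]{span}. The number of products is
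\begin{equation}\label{eq:cost}
|B|\cdot l\cdot(2q+2).
\end{equation}

The authors suspect that their requirement on $q$ is pessimistic. More generally, stochastic algorithms often turn a product of costs into a sum, as variance reduction does for the sample size and the condition number~\cite{svrg}. One might therefore hope to run most power iterations on very small batches, or to share them among the $m$ directions.

We determine how much can be saved in this way. Suppose that $\mu I\preceq H_i\preceq KI$ and $\sigma_{m+1}(H)\le\tau$, and write $\kappa=K/\tau$ and $b=\min\{N,\kappa\}$. Our results are the following.
\begin{itemize}
\item Approximating $H$ to error $O(\tau)$, or preconditioning it to condition number $O(\tau/\mu)$, requires $\Omega(mb\log(d/(mb)))$ products. This holds for all randomized adaptive algorithms and for outputs of any rank. It assumes that $\mu\le\tau/2$ and that $\kappa$ and $d/(b(m+\log b))$ are large enough.
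\item For $\kappa$ large enough, approximation also requires $\Omega(m\min\{N,\kappa^2\})$ products, in every dimension $d>m$.
\item Under the assumptions of the first item and $d\ge(mb)^2$, an algorithm that knows $m$, $K$ and $\tau$ attains these bounds up to a factor $\log\log d$. For $N\le\kappa$ there is no such loss, and \SPAN{} itself is an optimal approximation algorithm.
\end{itemize}

\section{Related Work}
Three lines of work are close to ours.

\paragraph{Low-Rank Newton Methods.} NewSamp~\cite{newsamp} truncates the eigendecomposition of a batch Hessian. \SPAN{} replaces the eigendecomposition by the randomized range finder of~\cite{hmt}. Nystr\"om preconditioning~\cite{ftu} and SketchySGD~\cite{sketchy} use a Nystr\"om approximation, as does our algorithm. LiSSA~\cite{lissa} applies a random Neumann series to the gradient and never forms a matrix. These papers give upper bounds for particular constructions.

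\paragraph{Query Lower Bounds.} The closest result is that of Simchowitz, El Alaoui and Recht~\cite{ser}. They show that, at a constant eigengap and in high dimension, finding the top $m$ eigenvectors of a single matrix takes $\Omega(m\log d)$ products. Lower bounds for low-rank approximation of a single matrix appear in~\cite{bn,zhang}. These results have no counterpart of the factor $b$. Lower bounds for finite sums~\cite{ws,as} concern minimization, and contain neither the factor $m$ nor the logarithm of the dimension. We know of no earlier lower bound that contains all three factors.

From~\cite{ser} we take the idea of planting a rank-$m$ signal and controlling the growth of the overlap with it through a determinant. Conditioning a Gaussian matrix on adaptive queries is also standard~\cite{bm,bhsw}. What we add is a construction that spreads the signal over many positive semidefinite components, and a pair of matrix inequalities which show that it slows this growth by the number of components.

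\paragraph{Stochastic PCA.} Streaming algorithms for leading eigenvectors are analyzed in~\cite{al,hnw,gkty}, mainly in terms of the number of samples. Our oracle is stronger than a stream, because an algorithm may return to a sample, and we charge for each vector. Our upper bound combines the online PCA algorithm of~\cite{online} with deflation~\cite{lazy} and with the use of ridge regression as a soft spectral projector~\cite{fmms}.

\section{The Proposed Instance and Algorithm}
This section describes the hard instance and the nearly matching algorithm. Table~\ref{tab:notation} collects the notation. Three questions shape the two constructions.
\begin{enumerate}
\item How can every large eigendirection be hidden in every component?
\item How much does one product reveal about these directions?
\item How can a large batch be kept out of the power iteration?
\end{enumerate}

\begin{table}[t]
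\centering\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$H_i,\ H,\ H_B$ & A component, the average of all $N$ components, the average over a batch\\
$\mu,\ K$ & Lower and upper bounds on the spectrum of each component\\
$m,\ \tau$ & At most $m$ eigenvalues of $H$ exceed $\tau$\\
$\kappa,\ b$ & $\kappa=K/\tau$ and $b=\min\{N,\kappa\}$\\
$\sigma_j(\cdot),\ \|\cdot\|$ & The $j$-th largest singular value; the Euclidean or spectral norm\\
$P_E$ & The orthogonal projector onto a subspace $E$\\
$c,\ C$ & Positive absolute constants, which may differ between statements\\
\bottomrule
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\subsection{Spiked Row Blocks}\label{sec:instance}
Let $\alpha\ge1$ be the approximation factor that we want to rule out. Set
\[
k=\min\{N,\lfloor\kappa/4\rfloor\},\qquad n=\lfloor d/(2k)\rfloor,\qquad\theta=128\sqrt\alpha,\qquad\beta=\theta/\sqrt d.
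\]
Draw independent standard Gaussian matrices $G\in\R^{kn\times d}$, $W\in\R^{kn\times m}$ and $V\in\R^{d\times m}$. Put $X=G+\beta WV^T$, and cut $X$ into $k$ blocks $X_i=G_i+\beta W_iV^T$ of $n$ rows each. With $r=\lfloor N/k\rfloor$, the finite sum contains $r$ copies of each matrix
\begin{equation}\label{eq:comp}
\mu I+\frac Nr\cdot\frac\tau{8d}X_i^TX_i,\qquad i=1,\dots,k,
\end{equation}
and its remaining components equal $\mu I$. The order of the components is fixed and known. Their average is
\begin{equation}\label{eq:H}
H=\mu I+\frac\tau{8d}X^TX.
\end{equation}
This is a spiked sample covariance matrix whose rows can be accessed one block at a time.

\subsection{Growth of the Overlap}
We describe the argument informally here, and prove it in Appendix~\ref{app:main}.

A product with $X_i^TX_i$ has two halves. The reply $X_iv$ is informative about $W_i$ only to the extent that $v$ overlaps $V$. The reply $X_i^Tw$ is informative about $V$ only to the extent that $w$ overlaps $W_i$. A block holds only a $1/k$ share of the rows of $W$, so the round trip loses a factor $k$.

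We record the overlaps with $V$ in a regularized $m\times m$ Gram matrix. One product changes this matrix by a rank-one term and multiplies its determinant by at most $1+O(\theta^4/k)$. To locate all $m$ directions, the determinant must grow by $(d/(mk))^{\Omega(m)}$. For fixed $\alpha$ this takes $\Omega(mk\log(d/(mk)))$ products.

\subsection{Details of the Algorithm}
The algorithm first searches for the large directions of the bounded matrix $H(H+\tau I)^{-1}$. Let $J$ be geometric, with $\Pr[J=j]=\frac1{1+\kappa}(\frac\kappa{1+\kappa})^j$ for $j\ge0$. Let $i_1,i_2,\dots$ be independent uniform indices, and set
\begin{equation}\label{eq:gain}
\Gamma=\prod_{j=1}^J\Big(I-\frac{H_{i_j}}K\Big),\qquad A=\frac12I-\frac14(\Gamma+\Gamma^T).
\end{equation}
Since $\|\Gamma\|\le1$, we have $0\preceq A\preceq I$. Summing the geometric series gives $\E\Gamma=\tau(H+\tau I)^{-1}$, so $\E A=\frac12H(H+\tau I)^{-1}$. One product with $A$ costs $2\kappa$ component products on average.

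Algorithm~\ref{alg} feeds independent copies of $A$ to an online PCA method, which yields a rough subspace. A batch of size $O(\kappa\log d)$ is then used once, to obtain a preconditioner. For an additive approximation a larger sample is needed, and each of its members multiplies only one random vector.

\begin{algorithm}
\caption{Preconditioner and approximate Hessian}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $m$, $K$, $\tau$, and access to products $H_iv$
\STATE If $d\le250m$, set $U=I$ and go to Step 5
\STATE If $N\le\kappa\log\log d$, compute $U$ by the power iteration of Lemma~\ref{lem:power} on $H$ and go to Step 5
\STATE Start with an empty matrix $U$ and repeat $240m$ times: run the method of Lemma~\ref{lem:online} for $T=\lceil C\log d\log\log d\rceil$ rounds on fresh copies of~\eqref{eq:gain}, compressed to $\mathrm{range}(U)^\perp$, and append to $U$ the vector played in a uniformly random round
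\STATE Let $B$ consist of $\lceil C\kappa\log d\rceil$ independent uniform indices, or take $B=\{1,\dots,N\}$ if that is smaller
\STATE Compute $Z=H_BU$ and $L=Z(U^TZ)^{-1}Z^T$. \textbf{The preconditioner is} $M=L+4\tau I$
\STATE Let $\tilde U\in\R^{d\times l}$ be an orthonormal basis of $\mathrm{range}(Z)$, and set $P=\tilde U\tilde U^T$ and $s=\lceil1200^2\kappa^2l\rceil$
\STATE If $Nl\le s$, compute $Y=H\tilde U$. Otherwise compute $Y=\frac1s\sum_{j=1}^s(H_{i_j}\tilde U\omega_j)\omega_j^T$, with fresh uniform indices $i_j$ and independent $\omega_j\sim N(0,I_l)$
\STATE Set $S=(I-P/2)Y\tilde U^T$. \textbf{The approximate Hessian is} $\hat H=S+S^T+2\tau(I-P)$
\end{algorithmic}
\end{algorithm}

\paragraph{Number of Products.} Table~\ref{tab:cost} compares the bounds. The row for \SPAN{} is~\eqref{eq:cost} with $l=O(m)$ and the batch size $\Theta(K^2\sigma_{m+1}^2\sigma_d^{-4}\log d)$ of \cite[Theorem 4.2]{span}, capped at $N$ and evaluated at $\sigma_{m+1}=\tau$ and $\sigma_d=\mu$.

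\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
& $N\le\kappa$ & $N$ sufficiently large\\
\midrule
\SPAN~\cite{span} & $mN\log d$ & $m\kappa^2(\tau/\mu)^4\log^2d$\\
Preconditioning, lower bound & $mN\log d$ & $m\kappa\log d$\\
Preconditioning, Algorithm~\ref{alg} & $mN\log d$ & $m\kappa\log d\log\log d$\\
Approximation, lower bound & $mN\log d$ & $m\kappa\log d+m\kappa^2$\\
Approximation, Algorithm~\ref{alg} & $mN\log d$ & $m\kappa\log d\log\log d+m\kappa^2$\\
\bottomrule
\end{tabular}
\caption{Numbers of products, up to constant factors, under the hypotheses of Corollary~\ref{cor:tight}.}\label{tab:cost}
\end{table}

\section{Theoretical Results}\label{sec:results}
We fix the model, state the lower bounds, and then compare them with the upper bounds. The proofs are in the appendices. Throughout, $0<\mu\le\tau\le K$, $1\le m<d$ and $d\ge16$.

\begin{assumption}[Bounded Components]
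Each $H_i$ is symmetric and satisfies $\mu I\preceq H_i\preceq KI$.
\end{assumption}
\begin{assumption}[Few Large Eigenvalues]
The average $H$ satisfies $\sigma_{m+1}(H)\le\tau$.
\end{assumption}

An input that satisfies both assumptions is \emph{admissible}. An algorithm knows $N,d,m,\mu,\tau,K$. One \emph{product} consists of choosing $(i,v)$ and receiving $H_iv$ exactly. The choices may be randomized and adaptive, and all other computation is free.

The quadratics $f_i(x)=\frac12x^TH_ix$ satisfy Assumptions 1--3 of~\cite{span}, and for them a component gradient is one product. The lower bounds therefore also apply to finite differences of gradients.

\begin{definition}
Let $\alpha\ge1$. An \emph{$\alpha$-approximation} is a symmetric matrix $\hat H$ with $\|\hat H-H\|\le\alpha\tau$. An \emph{$\alpha$-preconditioner} is a matrix $M\succ0$ such that $M^{-1/2}HM^{-1/2}$ has condition number at most $\alpha\tau/\mu$. We write $Q_{\rm app}(\alpha)$ and $Q_{\rm pre}(\alpha)$ for the least worst-case number of products with which these can be output, with probability at least $9/10$, on every admissible input.
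\end{definition}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $\alpha\ge1$, and suppose that
\[
\mu\le\tau/2,\qquad\kappa\ge C\alpha,\qquad d\ge C\alpha^2b\,(m+\log b).
\]
If an algorithm makes at most
\[
\frac c{\alpha^2}\,m\,b\,\log\frac d{mb}
\]
products, then on some admissible input it outputs an $\alpha$-approximation with probability at most $1/10$. The same holds for $\alpha$-preconditioners.
\end{theorem}

The next corollary restates this in terms of the parameters of \SPAN{} and its type of convergence guarantee.

\begin{corollary}\label{cor:span}
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(i)] Suppose that an algorithm solves either task with probability above $1/10$ on every admissible input, using $s$ products with batch Hessians. The batches may vary and have size at most $b_0$. Then
\[
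s\cdot\min\{b_0,b\}>c\,\alpha^{-2}\,mb\log(d/(mb)).
\]
\item[(ii)] The conclusion of Theorem~\ref{thm:main} also holds for the task of outputting a matrix $S$, not necessarily symmetric, with $\|I-SH\|\le1-2\mu/(\alpha\tau)$.
\end{enumerate}
\end{corollary}

For \SPAN{} we have $s=(2q+2)l$. By (i), a batch smaller than $b$ must be paid for by proportionally more columns or power iterations. However large the batch is, $l(q+1)$ must be of order at least $m\log(d/(mb))$ for fixed $\alpha$. The convergence analysis in~\cite{span} proceeds through a norm bound as in (ii), with $S=\eta_t\hat H^{-1}$. Taking $\mu=\tau/2$ shows that (ii) covers every fixed contraction factor below one.

Additive approximation has a second cost, which comes from estimating the large part of $H$ accurately.

\begin{theorem}\label{thm:second}
Let $\alpha\ge1$ and $\kappa\ge36\alpha$. Then
\[
Q_{\rm app}(\alpha)>\frac m4\min\Big\{N,\Big\lfloor\frac{\kappa^2}{(36\alpha)^2}\Big\rfloor\Big\}.
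\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $b'=\min\{N,\kappa\log\log d\}$. Algorithm~\ref{alg} gives
\[
Q_{\rm pre}(6)=O(mb'\log d),\qquad Q_{\rm app}(3)=O\big(mb'\log d+m\min\{N,\kappa^2\}\big).
\]
\end{theorem}

If $d\ge(mb)^2$, then $\log(d/(mb))\ge\frac12\log d$ and $b(m+\log b)\le\sqrt d\,(1+\log d)$. The three theorems thus combine as follows.

\begin{corollary}\label{cor:tight}
Fix $\alpha\ge6$ for preconditioning, or $\alpha\ge3$ for approximation. Suppose that $\mu\le\tau/2$, that $d\ge(mb)^2$, and that $\kappa$ and $d$ exceed a constant depending on $\alpha$. Then, up to factors depending only on $\alpha$,
\begin{align*}
mb\log d&\lesssim Q_{\rm pre}(\alpha)\lesssim mb'\log d,\\
mb\log d+m\min\{N,\kappa^2\}&\lesssim Q_{\rm app}(\alpha)\lesssim mb'\log d+m\min\{N,\kappa^2\}.
\end{align*}
\end{corollary}

The two sides differ by a factor of at most $\log\log d$. They agree when $N\le\kappa$. In that case \SPAN{} with the full batch and $l=m+5$ computes a $3$-approximation at optimal cost, by \cite[Lemma 4.1]{span}. For approximation they also agree when $\min\{N,\kappa^2\}\ge\kappa\log d\log\log d$.

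\begin{remark*}
The components of the hard instance have high rank, and some restriction of this kind is necessary. If each $H_i-\mu I$ has rank one, as in a regularized generalized linear model, one random product reveals a whole component. By Lemma~\ref{lem:chernoff}, the preconditioner $H_B+\tau I$ then costs only $O(\kappa\log d)$ products. The general case is the one in which \cite{span} claims its main advantage over LiSSA.
\end{remark*}

Finally, we compare with methods that never form a matrix. The following is the usual analysis of one SVRG epoch~\cite{svrg} on a regularized quadratic. It is not new, and we include it for the comparison.

\begin{proposition}\label{prop:implicit}
Let $F$ be a quadratic with admissible component Hessians and minimum $F^*$. Given $x$ and $\nabla F(x)$, one can use $\lceil32\kappa\rceil$ products to compute a point $x^+$ with
\[
\E F(x^+)-F^*\le\Big(1-\frac\mu{4\tau}\Big)(F(x)-F^*).
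\]
\end{proposition}

A gradient step with an $O(1)$-preconditioner guarantees progress of the same order. So, for $N\ge\kappa$ and under the hypotheses of Corollary~\ref{cor:tight}, forming the preconditioner needs $\Omega(m\log d)$ times as many products as this step.

\section{Conclusion and Future Work}
In high dimension, the batch size, the rank and the logarithmic number of power iterations multiply in the cost of any method that outputs an approximate Hessian of the quality that \SPAN{} guarantees. Under the hypotheses of Corollary~\ref{cor:tight}, \SPAN{} is optimal up to $K/\tau$ samples. Beyond that point the batch inside the power iteration can be kept near $K/\tau$, and no algorithm saves more than a further factor $\log\log d$ over Algorithm~\ref{alg}.

We have not determined the optimal dependence on $\alpha$, and our two bounds differ by the factor just mentioned. Our results also concern a single Hessian. They do not limit what can be gained by reusing one matrix over many iterations.

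\begin{thebibliography}{99}\small
\bibitem{span} X. Huang, X. Liang, Z. Liu, Y. Li, L. Yu, Y. Yu and L. Li. SPAN: A stochastic projected approximate Newton method. arXiv:2002.03687, 2020.
\bibitem{svrg} R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS, 2013.
\bibitem{newsamp} M. A. Erdogdu and A. Montanari. Convergence rates of sub-sampled Newton methods. NIPS, 2015.
\bibitem{hmt} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. SIAM Review 53, 2011.
\bibitem{ftu} Z. Frangella, J. A. Tropp and M. Udell. Randomized Nystr\"om preconditioning. SIAM J. Matrix Anal. Appl. 44, 2023.
\bibitem{sketchy} Z. Frangella, P. Rathore, S. Zhao and M. Udell. SketchySGD: Reliable stochastic optimization via randomized curvature estimates. SIAM J. Math. Data Sci. 6, 2024.
\bibitem{lissa} N. Agarwal, B. Bullins and E. Hazan. Second-order stochastic optimization for machine learning in linear time. JMLR 18, 2017.
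\bibitem{ser} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018. arXiv:1804.01221.
\bibitem{bn} A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. FOCS, 2023.
\bibitem{zhang} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.
\bibitem{ws} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016.
\bibitem{as} Y. Arjevani and O. Shamir. Oracle complexity of second-order methods for finite-sum problems. ICML, 2017.
\bibitem{bm} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory 57, 2011.
\bibitem{bhsw} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
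\bibitem{al} Z. Allen-Zhu and Y. Li. First efficient convergence for streaming $k$-PCA: a global, gap-free, and near-optimal rate. FOCS, 2017.
\bibitem{hnw} D. Huang, J. Niles-Weed and R. Ward. Streaming $k$-PCA: Efficient guarantees for Oja's algorithm, beyond rank-one updates. COLT, 2021.
\bibitem{gkty} A. Gu, S. Kumar, K. Tian and C. Yang. Gap-free streaming PCA beyond rank-one updates: Near-optimal rates and applications to differential privacy. arXiv:2609.26508, 2026.
\bibitem{online} Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.
\bibitem{lazy} Z. Allen-Zhu and Y. Li. LazySVD: Even faster SVD decomposition yet without agonizing pain. NIPS, 2016.
\bibitem{fmms} R. Frostig, C. Musco, C. Musco and A. Sidford. Principal component projection without principal component analysis. ICML, 2016.
\bibitem{ver} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
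\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.
\end{thebibliography}

\appendix
\section{Some Auxiliary Lemmas}
The first four lemmas are quoted from the literature. Of these, the lower bounds use only the first.

\begin{lemma}[Gaussian Matrices; {\cite[Corollary 5.35]{ver}, \cite[Proposition 10.1]{hmt}}]\label{lem:gauss}
Let $Z\in\R^{p\times j}$ be standard Gaussian, with $p\ge j$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt j+t$ of $\sqrt p$. For every fixed matrix $D$ with $p$ columns, $\E\|DZ\|\le\|D\|_F+\sqrt j\,\|D\|$.
\end{lemma}

\begin{lemma}[Matrix Chernoff Bound~\cite{tropp}]\label{lem:chernoff}
Let $Y_1,\dots,Y_s$ be independent random $d\times d$ matrices with $0\preceq Y_j\preceq\rho I$ and $\E Y_j=I$. For $0<\epsilon<1$, we have $\Pr[\|\frac1s\sum_jY_j-I\|>\epsilon]\le2d\,e^{-s\epsilon^2/(3\rho)}$.
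\end{lemma}

\begin{lemma}[Power Iteration; {\cite[Theorem 9.2 and Corollary 10.9]{hmt}}]\label{lem:power}
Let $H\succ0$ have order $d\ge m+7$, let $\Omega\in\R^{d\times(m+7)}$ be standard Gaussian, and let $q=\lceil C\log d\rceil$. If $U$ is an orthonormal basis of the range of $H^{2q+1}\Omega$, then $\|(I-UU^T)H\|\le2\sigma_{m+1}(H)$ with probability at least $39/40$.
\end{lemma}

\begin{lemma}[Online PCA~\cite{online}]\label{lem:online}
For $p,T\ge2$ there is a randomized method with the following property. In round $t$ it plays a unit vector $w_t\in\R^p$ and then makes one product with a matrix $A_t$. For every sequence $0\preceq A_1,\dots,A_T\preceq I$ fixed in advance,
\[
\E\sum_{t=1}^Tw_t^TA_tw_t\ge\lambda_{\max}\Big(\sum_{t=1}^TA_t\Big)-C\sqrt{T\log p\,\log T}.
\]
\end{lemma}

\begin{lemma}[Adapted Columns]\label{lem:adapted}
Let $\eta_1,\dots,\eta_j\in\R^p$ be revealed in order. Suppose that, given the past, each is a centered Gaussian vector with covariance at most $I$, possibly zero. Then $\|[\eta_1\cdots\eta_j]\|^2\le18(p+j+t)$ with probability at least $1-e^{-t}$.
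\end{lemma}
\begin{proof}
Fix unit vectors $x\in\R^p$ and $y\in\R^j$. Successive conditioning gives $\E\exp(\lambda\sum_sy_sx^T\eta_s)\le e^{\lambda^2/2}$, so the sum exceeds $a>0$ with probability at most $e^{-a^2/2}$. The norm is at most twice the maximum of this sum over $\frac14$-nets of the two spheres, which can be chosen to give at most $9^{p+j}$ pairs. Take $a^2=2((p+j)\log9+t)$.
\end{proof}

\begin{lemma}[Gaussian Posterior]\label{lem:post}
Consider finitely many independent standard Gaussian matrices, each with $m$ columns. At each step an observer uses the past to choose one of them, $Z$, and one of two observations:
\begin{itemize}
\item an \emph{exact} observation $Z^Tv$, for a chosen vector $v$;
\item a \emph{noisy} observation $Zu+g$, for a chosen $u\in\R^m$, where $g$ is a fresh standard Gaussian vector.
\end{itemize}
For each $Z$, let $\Pi$ be the projector onto the orthogonal complement of the vectors $v$ used on it so far. Let $\Sigma=(I+\sum uu^T)^{-1}$, where the sum is over its noisy observations so far. The following hold at all times.
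\begin{enumerate}
\item[(a)] Given the past, the matrices are independent, and $Z$ has the law of $\bar Z+\Pi Z'\Sigma^{1/2}$. Here $\bar Z$ is determined by the past and $Z'$ is standard Gaussian.
\item[(b)] Each exact observation determines a vector $\xi\in\R^m$, and each noisy observation determines a vector $\eta$ of the same length as $g$. Given the steps before it, each such vector is centered Gaussian with covariance at most $I$. If $\mathsf N$ is the matrix whose columns are the vectors $\eta$ belonging to $Z$, then
\begin{equation}\label{eq:overlap}
Z^T(I-\Pi)Z\preceq2\|\mathsf N\|^2\sum uu^T+2\sum\xi\xi^T,
\end{equation}
where both sums are over the observations of $Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction, starting from $\bar Z=0$, $\Pi=I$ and $\Sigma=I$. An observation involves a single matrix and its parameters are determined by the past. It therefore preserves conditional independence. By (a), in an orthonormal basis of $\mathrm{range}(\Pi)$ the rows of $Z-\bar Z$ are independent with law $N(0,\Sigma)$.

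Consider an exact observation. If $\Pi v=0$, nothing changes and we put $\xi=0$. Otherwise let $\tilde v=\Pi v/\|\Pi v\|$. The observation reveals exactly the row $\xi=(Z-\bar Z)^T\tilde v\sim N(0,\Sigma)$. So $\bar Z$ increases by $\tilde v\xi^T$, $\Pi$ decreases by $\tilde v\tilde v^T$, and $\Sigma$ is unchanged.

Consider a noisy observation $y=Zu+g$. The part $(I-\Pi)y$ is independent of $(Z,\Pi y)$ given the past. Put
\[
\eta=\frac{\Pi(y-\bar Zu)}{\sqrt{1+u^T\Sigma u}}\sim N(0,\Pi),\qquad h=\frac{\Sigma u}{\sqrt{1+u^T\Sigma u}}.
\]
By Gaussian conditioning in each row, $\bar Z$ increases by $\eta h^T$ and $\Sigma$ becomes $\Sigma-hh^T=(\Sigma^{-1}+uu^T)^{-1}$. This proves (a).

We have shown that $\bar Z=\sum\eta h^T+\sum\tilde v\xi^T$. The vectors $\tilde v$ are orthonormal, and $\sum hh^T=I-\Sigma\preceq\sum uu^T$. Hence, for all $x\in\R^m$,
\[
\|\bar Zx\|^2\le2\|\mathsf N\|^2\sum(u^Tx)^2+2\sum(\xi^Tx)^2.
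\]
Since $(I-\Pi)Z=(I-\Pi)\bar Z$, this gives~\eqref{eq:overlap}.
\end{proof}

\begin{lemma}[One Vector per Sample]\label{lem:sketch}
Let $B_1,\dots,B_s\in\R^{d\times l}$ be i.i.d.\ with $\|B_j\|\le K$, and let $s\ge l$. Let $\omega_j\sim N(0,I_l)$ be independent of each other and of the $B_j$. Then
\[
\E\Big\|\frac1s\sum_{j=1}^sB_j\omega_j\omega_j^T-\E B_1\Big\|\le15K\sqrt{l/s}.
\]
\end{lemma}
\begin{proof}
First, $\E\|\frac1s\sum_jB_j-\E B_1\|_F^2\le K^2l/s$. Now condition on the $B_j$. Let $\omega_j'$ be independent copies of the $\omega_j$, and put $\xi_j=(\omega_j+\omega_j')/\sqrt2$ and $\zeta_j=(\omega_j-\omega_j')/\sqrt2$. These are independent standard Gaussian vectors, and $\omega_j\omega_j^T-\omega_j'\omega_j'^T=\xi_j\zeta_j^T+\zeta_j\xi_j^T$. Let $D=[B_1\xi_1\cdots B_s\xi_s]$. Jensen's inequality and Lemma~\ref{lem:gauss} give
\[
\E\Big\|\sum_jB_j(\omega_j\omega_j^T-I)\Big\|\le2\,\E\Big\|\sum_jB_j\xi_j\zeta_j^T\Big\|\le2\,\E\|D\|_F+2\sqrt l\,\E\|D\|.
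\]
Here $\E\|D\|_F\le K\sqrt{sl}$. For a unit vector $y\in\R^s$, the quantity $\|Dy\|$ is a $K$-Lipschitz function of $(\xi_1,\dots,\xi_s)$ with mean at most $K\sqrt l$. Gaussian concentration and a $\frac12$-net of at most $5^s$ points give
\[
\E\|D\|\le2K\big(\sqrt l+\sqrt{2s\log5}\big)\le6K\sqrt s.
\]
The total error is at most $(1+2+12)K\sqrt{l/s}$.
\end{proof}

\section{Proofs in Section~\ref{sec:results}}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use the instance of Section~\ref{sec:instance}. Let $Q$ be the number of products and put $\Delta=d/(mk)$. If $C$ is large and $c$ is small, the hypotheses give $b/8\le k\le b$ and $d/4\le kn\le d/2$, as well as
\begin{equation}\label{eq:params}
\kappa\ge16\theta^2,\qquad\Delta\ge10^6\theta^4,\qquad Q\le\frac{mk\log\Delta}{12000\,\theta^4}\le\frac d4.
\end{equation}
They also make $n/(m+\log k)$ larger than any prescribed constant. We may fix the random seed of the algorithm. On inputs that are not admissible, we stop it after $Q$ products and let it output an arbitrary symmetric matrix.

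\medskip\noindent\textbf{Step 1: the instance is admissible.}
By Lemma~\ref{lem:gauss} and a union bound, the event
\[
\mathcal G=\Big\{\|G\|\le2\sqrt d,\quad\|V\|\le2\sqrt d,\quad\sigma_m(W)\ge\sqrt d/4,\quad\max_i\|W_i\|\le2\sqrt n\Big\}
\]
has probability at least $0.99$. On $\mathcal G$ we have $\sigma_{m+1}(X)\le\|G\|\le2\sqrt d$, so~\eqref{eq:H} gives $\sigma_{m+1}(H)\le\mu+\tau/2\le\tau$. Moreover,
\[
\|X_i\|^2\le(2\sqrt d+4\theta\sqrt n)^2\le8d+32\theta^2n.
\]
Since $N/r\le2k$, each matrix~\eqref{eq:comp} has norm at most $\mu+2k\tau+4\theta^2\tau\le K$.

\medskip\noindent\textbf{Step 2: a correct output gives a large subspace that avoids $V$.}
Let $E$ be spanned by eigenvectors of the output that belong to its $\lceil d/2\rceil$ smallest eigenvalues. We claim that, on $\mathcal G$, a correct output satisfies
\begin{equation}\label{eq:flat}
e^THe\le3\alpha\tau\quad\text{for all unit vectors }e\in E.
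\end{equation}
For an $\alpha$-approximation, Weyl's inequality gives $e^THe\le\lambda_{m+1}(\hat H)+\alpha\tau\le(1+2\alpha)\tau$, where $\lambda_{m+1}$ is the $(m+1)$-st largest eigenvalue.

For an $\alpha$-preconditioner, rescale $M$ so that $M\preceq H\preceq(\alpha\tau/\mu)M$. The matrix $X$ has at most $d/2$ rows, so $\mu$ is an eigenvalue of $H$ with multiplicity at least $\lceil d/2\rceil$. Hence the $\lceil d/2\rceil$ smallest eigenvalues of $M$ are at most $\mu$, and $e^THe\le\alpha\tau$. This proves~\eqref{eq:flat}.

Suppose that some unit vector $e\in E$ has $\|V^Te\|\ge\sqrt d/4$. On $\mathcal G$ we then have $\|Xe\|\ge(\theta/16-2)\sqrt d\ge6\sqrt{\alpha d}$, so $e^THe\ge4.5\alpha\tau$. This contradicts~\eqref{eq:flat}. It therefore suffices to prove
\begin{equation}\label{eq:goal}
\Pr\big[\|P_EV\|<\sqrt d/4\big]\le0.05.
\end{equation}
Indeed, the probability of success given $\mathcal G$ is then at most $0.05/0.99<1/10$ for every seed. Averaging gives an admissible input as required.

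\medskip\noindent\textbf{Step 3: reduction to Gaussian observations.}
A product with a component can be computed from a right query $X_iv$ followed by a left query $X_i^Tw$. Within each block we orthonormalize the right queries, and separately the left queries. We omit a query if it lies in the span of earlier ones of the same kind in that block.

Consider the following two moves, in which $g$ is always a fresh standard Gaussian vector.
\begin{itemize}
\item A \emph{right move} $(i,v)$ reveals $\phi=V^Tv$, and then $y=\beta W_i\phi+g$.
\item A \emph{left move} $(i,w)$ reveals $\psi=W_i^Tw$, and then $z=\beta V\psi+g$.
\end{itemize}
These moves can simulate the queries. To see this, condition on $V$, $W$ and the replies so far. By induction and rotation invariance, the compressions of the $G_i$ to the complements of their earlier left and right queries are independent standard Gaussian matrices.

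Let $v$ be a new right query to block $i$, and let $P$ be the projector onto the span of the earlier left queries to that block. Then $PX_iv$ is determined by earlier replies, and $(I-P)X_iv$ has the same conditional law as $(I-P)y$. Left queries are handled in the same way. So the simulation reproduces the joint law of $V$, $W$ and the replies, and hence that of $(V,E)$.

From now on we work with the moves. There are at most $Q$ of each kind. A right move is an exact observation of $V$ followed by a noisy observation of $W_i$ with $u=\beta\phi$. A left move is an exact observation of $W_i$ followed by a noisy observation of $V$ with $u=\beta\psi$. Thus Lemma~\ref{lem:post} applies to $V,W_1,\dots,W_k$.

\medskip\noindent\textbf{Step 4: the overlap grows slowly.}
Put $R=Q+m+5$. We apply Lemma~\ref{lem:adapted} to the following families of vectors from Lemma~\ref{lem:post}(b). Each family is taken in order of appearance and padded with zero vectors.
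\begin{center}
\begin{tabular}{lll}
\toprule
Columns & Squared norm at most & Failure probability\\
\midrule
The vectors $\eta$ of $V$ & $54d$ & $e^{-d}$\\
The vectors $\xi$ of $V$ & $18R$ & $e^{-5}$\\
The first $n$ vectors $\eta$ of $W_i$, for each $i$ & $54n$ & $ke^{-n}$ in total\\
The vectors $\xi$ of $W_1,\dots,W_k$ together & $18R$ & $e^{-5}$\\
\bottomrule
\end{tabular}
\end{center}
With probability at least $0.96$, all these bounds hold and $\max_i\|W_i\|\le2\sqrt n$. Assume this for the rest of the step.

At any time, let $\Phi=\sum\phi\phi^T$ be the sum over the completed right moves, and let $\Psi=\sum\psi\psi^T$ be the sum over the completed left moves. Let $\Phi_i$ and $\Psi_i$ be the parts that belong to block $i$. Define
\[
D=\Phi+\frac{kR}{\theta^2}I.
\]

The left vectors of block $i$ are orthonormal, so $\Psi_i$ is the left side of~\eqref{eq:overlap} for $Z=W_i$. If the block has had at most $n$ right moves, this gives
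\[
\Psi_i\preceq108\,n\beta^2\,\Phi_i+2\sum_{\xi\text{ of }W_i}\xi\xi^T.
\]
At most $Q/n$ blocks have had more than $n$ right moves, and each of them satisfies $\Psi_i\preceq W_i^TW_i\preceq4nI$. We sum over the blocks and use $n\beta^2\le\theta^2/(2k)$ to obtain
\begin{equation}\label{eq:left}
\Psi\preceq\frac{54\theta^2}k\Phi+(36R+4Q)I\preceq\frac{54\theta^2}kD.
\end{equation}

Now consider the next right move, and apply~\eqref{eq:overlap} to $Z=V$ just after $\phi=V^Tv$ is revealed. The unit vector $v$ then lies in the range of $I-\Pi$. With $\Psi$ and $D$ taken before this move,
\begin{equation}\label{eq:right}
\phi\phi^T\preceq108\,d\beta^2\,\Psi+36R\,I\preceq\frac{5832\,\theta^4+36\,\theta^2}kD\preceq\frac{6000\,\theta^4}kD.
\end{equation}
The move multiplies $\det D$ by $1+\phi^TD^{-1}\phi$, which is at most $1+6000\theta^4/k$ by~\eqref{eq:right}. Left moves do not change $D$. At the end, \eqref{eq:params} therefore gives
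\[
\lambda_{\min}(D)\le(\det D)^{1/m}\le\frac{kR}{\theta^2}\exp\Big(\frac{6000\,\theta^4Q}{mk}\Big)\le\frac{kR}{\theta^2}\sqrt\Delta.
\]
We insert this into~\eqref{eq:left}, and use $R\le Q+6mk$ and~\eqref{eq:params} again:
\begin{equation}\label{eq:small}
\lambda_{\min}(\beta^2\Psi)\le\frac{54\theta^2R\sqrt\Delta}d\le\frac{324\theta^2+\log\Delta}{\sqrt\Delta}\le1.
\end{equation}

\medskip\noindent\textbf{Step 5: one direction is still hidden.}
The event $\lambda_{\min}(\beta^2\Psi)\le1$ is determined by the observations. By Step 4 it has probability at least $0.96$. Condition on any sequence of observations for which it holds. Then $E$ is fixed, and Lemma~\ref{lem:post}(a) describes the law of $V$, with $\Sigma=(I+\beta^2\Psi)^{-1}$.

There is a fixed unit vector $x\in\R^m$ with $x^T\Sigma x\ge1/2$. The subspace $E'=E\cap\mathrm{range}(\Pi)$ has dimension $j\ge d/2-Q\ge d/4$. The vector $P_{E'}Vx$ is Gaussian with covariance $(x^T\Sigma x)P_{E'}$. A noncentral chi-squared variable stochastically dominates the central one, so the conditional probability satisfies
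\[
\Pr\big[\|P_{E'}Vx\|^2<d/16\big]\le\Pr[\chi_j^2<j/2]\le e^{-j/16}\le0.01.
\]
Since $\|P_EV\|\ge\|P_{E'}Vx\|$, this proves~\eqref{eq:goal}. \qed

\subsection{Proof of Corollary~\ref{cor:span}}
(i) The instance of Section~\ref{sec:instance} has only $k\le b$ distinct unknown components. On it, a product with a batch Hessian can be computed from at most $\min\{b_0,k\}$ component products. The proof of Theorem~\ref{thm:main} uses no other inputs.

(ii) Put $\rho=2\mu/(\alpha\tau)$. If $\|I-SH\|\le1-\rho$, the singular values of $SH$ lie in $[\rho,2]$. Hence $\rho^2H^{-2}\preceq S^TS\preceq4H^{-2}$. The square root is operator monotone, so $\rho H^{-1}\preceq(S^TS)^{1/2}\preceq2H^{-1}$. As $2/\rho=\alpha\tau/\mu$, the matrix $(S^TS)^{-1/2}$ is an $\alpha$-preconditioner. \qed

\subsection{Proof of Theorem~\ref{thm:second}}
Here we set $k=\min\{N,\lfloor\kappa^2/(36\alpha)^2\rfloor\}$ and $r=\lfloor N/k\rfloor$. Let $O_1,\dots,O_k$ be independent Haar orthogonal matrices of order $m$. All components are block diagonal and equal $\mu I$ on the last $d-m$ coordinates. For each $i$, there are $r$ components whose first block is
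\[
\tfrac{3K}4I+\tfrac K8(O_i+O_i^T).
\]
The remaining components have first block $\frac{3K}4I$. All first blocks have spectrum in $[K/2,K]$, so the input is admissible.

Fix the seed of an algorithm that makes at most $mk/4$ products. We answer a product involving $O_i$ by revealing both $O_iv$ and $O_i^Tv$. Each of these determines $O_i$ on at most one further dimension. By the invariance of Haar measure, given all replies we have
\[
O_i=(\text{a known matrix})+D_i,\qquad D_i=A_iO_i'B_i^T.
\]
Here $A_i,B_i\in\R^{m\times r_i}$ are known and have orthonormal columns, and the $O_i'$ are independent Haar orthogonal matrices of order $r_i$. Also $\sum_ir_i\ge mk/2$. All probabilities below are conditional on the replies.

Put $S_i=D_i+D_i^T$ and $S=\sum_iS_i$. The $S_i$ are independent, and $-S_i$ has the same law as $S_i$. If $r_i\ge1$, the entries of $O_i'$ are uncorrelated with variance $1/r_i$, which gives $\E\operatorname{tr}D_i^2=\|B_i^TA_i\|_F^2/r_i\ge0$. Therefore $v_i:=\E\|S_i\|_F^2\ge2r_i$, while always $\|S_i\|_F^2\le4r_i\le2v_i$. It follows that
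\[
\E\|S\|_F^2=\sum_iv_i\ge mk,\qquad\E\|S\|_F^4\le\sum_i\E\|S_i\|_F^4+3\sum_{i\ne j}v_iv_j\le3\Big(\sum_iv_i\Big)^2.
\]
By the Paley--Zygmund inequality, $\|S\|^2\ge\|S\|_F^2/m>k/5$ with probability at least $(4/5)^2/3=16/75$.

The unknown part of $H$ is $\frac{Kr}{8N}S$, and $r/N\ge1/(2k)$. On the event just described, its norm exceeds $K/(36\sqrt k)\ge\alpha\tau$. So the output cannot be correct for both $S$ and $-S$. By symmetry the algorithm fails with probability at least $8/75>1/10$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\textbf{The subspace.} We first show that, with probability at least $39/40$, the matrix $U$ entering Step 5 satisfies
\begin{equation}\label{eq:U}
x^T(H+\tau I)^{-1}x\ge\frac1{3\tau}\quad\text{for all unit vectors }x\perp\mathrm{range}(U).
\end{equation}
For $U=I$ there is nothing to prove. In Step 3, Lemma~\ref{lem:power} gives $x^THx\le2\tau$, and~\eqref{eq:U} follows from Jensen's inequality.

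For Step 4, let $\bar A=\E A=\frac12(I-\tau(H+\tau I)^{-1})$. Condition~\eqref{eq:U} says that the compression of $\bar A$ to $\mathrm{range}(U)^\perp$ has norm at most $1/3$. Call $U$ \emph{bad} if this fails. If $P_m$ is the projector onto $m$ leading eigenvectors of $H$, then
\[
\bar A\preceq\tfrac14I+\tfrac14P_m.
\]

Choose the constant in $T$ so that the regret term in Lemma~\ref{lem:online} is at most $T/24$. Condition on a repetition starting with a bad $U$. The matrices $A_t$ are independent of the seed of the online method, and $A_t$ is independent of $w_t$. Since $\lambda_{\max}$ is convex, the appended vector $w$ satisfies $\E\,w^T\bar Aw\ge\frac13-\frac1{24}$. Hence $\E\|P_mw\|^2\ge\frac16$.

The appended vectors are orthonormal, so the sum of $\|P_mw\|^2$ over all repetitions is at most $m$. The expected number of repetitions that start with a bad $U$ is thus at most $6m$. If the final $U$ is bad, then all $240m$ repetitions started with a bad $U$. This has probability at most $1/40$.

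The expected cost of Step 4 is $O(m\kappa T)$. We abort if it exceeds $40$ times this bound, which has probability at most $1/40$. In all three cases, $U$ has $O(m)$ columns and costs $O(mb'\log d)$ products.

\medskip\noindent\textbf{The preconditioner.}
The matrices $(H+\tau I)^{-1/2}(H_i+\tau I)(H+\tau I)^{-1/2}$ have mean $I$ and norm at most $\kappa+1$. By Lemma~\ref{lem:chernoff}, with probability at least $39/40$,
\[
0.9\,(H+\tau I)\preceq H_B+\tau I\preceq1.1\,(H+\tau I).
\]
Let $U_\perp$ be an orthonormal basis of $\mathrm{range}(U)^\perp$. The formula for the inverse of a block matrix gives
\[
H_B-L=U_\perp\big(U_\perp^TH_B^{-1}U_\perp\big)^{-1}U_\perp^T.
\]
Since $H_B^{-1}\succeq(H+\tau I)^{-1}/1.1$, condition~\eqref{eq:U} implies $0\preceq H_B-L\preceq3.3\tau I$. Consequently
\begin{equation}\label{eq:L}
H\preceq\tfrac{10}9L+4\tau I\preceq\tfrac{10}9M,\qquad M\preceq1.1H+4.1\tau I\preceq5.2\,\frac\tau\mu H.
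\end{equation}
So $M$ is a $6$-preconditioner. Step 6 costs $O(m\min\{N,\kappa\log d\})$ products, which is $O(mb'\log d)$.

\medskip\noindent\textbf{The approximate Hessian.}
Since $L(I-P)=0$, the first inequality in~\eqref{eq:L} gives $0\preceq(I-P)H(I-P)\preceq4\tau(I-P)$. Hence
\[
\|(I-P)H(I-P)-2\tau(I-P)\|\le2\tau.
\]
With $S_0=(I-P/2)HP$ we have $H=S_0+S_0^T+(I-P)H(I-P)$. By Lemma~\ref{lem:sketch} and Markov's inequality, $\|Y-H\tilde U\|\le\tau/2$ with probability at least $39/40$. In that case $\|S-S_0\|\le\tau/2$, and so $\|\hat H-H\|\le3\tau$.

Step 8 costs $\min\{Nl,s\}=O(m\min\{N,\kappa^2\})$ products. The four failure probabilities add up to at most $1/10$. \qed

\subsection{Proof of Proposition~\ref{prop:implicit}}
Write $g=\nabla F(x)$, $\tilde H_i=H_i+\tau I$, $\tilde H=H+\tau I$ and $y^*=\tilde H^{-1}g$. Let $\|y\|_*^2=y^T\tilde Hy$. Starting from $y_0=0$, iterate
\[
y_{t+1}=y_t-\eta\,(\tilde H_{i_t}y_t-g),\qquad\eta=\frac1{8K},
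\]
with independent uniform indices $i_t$. Put $e_t=y_t-y^*$. Then $\tilde H_iy_t-g=\tilde H_ie_t+(\tilde H_i-\tilde H)y^*$, and $\E\tilde H_i^2\preceq2K\tilde H$. Therefore
\[
\E\|e_{t+1}\|^2\le\E\|e_t\|^2-\tfrac32\eta\,\E\|e_t\|_*^2+\tfrac12\eta\|y^*\|_*^2.
\]
Let $\bar y$ be the average of $y_0,\dots,y_{T-1}$, where $T=\lceil32\kappa\rceil$. Summing over $t$ and using $\|e_0\|^2\le\|y^*\|_*^2/\tau$, we get $\E\|\bar y-y^*\|_*^2\le\frac12\|y^*\|_*^2$. For $x^+=x-\bar y$ it follows that
\[
\E F(x^+)-F(x)\le\tfrac12\E\|\bar y-y^*\|_*^2-\tfrac12\|y^*\|_*^2\le-\tfrac14g^T\tilde H^{-1}g\le-\frac\mu{4\tau}(F(x)-F^*).
\]
The last step uses $\tilde H\preceq(2\tau/\mu)H$ and $F(x)-F^*=\frac12g^TH^{-1}g$. \qed

\end{document}
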